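# A Tight ln² T Barrier for Proper Online Density Estimation with Transitive, Unbounded Ratings

Claude

*Autonomous unpublished manuscript*

## Abstract

A player publishes ratings for $n$ teams, learns which two teams met and who won, and pays the logarithmic loss. Matsumoto, Hatano and Takimoto studied this game for the Bradley-Terry model and left open whether $O(\ln T)$ regret is attainable over $T$ trials. We show that, for $n\ge4$, it is attainable in no rating model that is strongly stochastically transitive and can express arbitrarily decisive rankings. Every such model has minimax regret $\Omega(n^2\ln^2T)$ once $T$ exceeds a fixed polynomial in $n$. The ratings may lie in any set, and neither convexity nor continuity is assumed. A model with real ratings, whose link function is chosen from $n$ and $T$, attains the bound.

We then study models given by a fixed link. The best limit superior of the regret divided by $\ln^2T$ is $\Theta(n^2\ln n)$. For smooth log-concave links that satisfy a doubling condition, we determine the minimax regret up to constants for $n\ge3$ and $T$ above a polynomial in $n$. For Thurstone's model it is $\Theta(n^3\ln^2T)$. For these links, virtual match regularization is optimal in $T$.

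**Keywords:** online density estimation, paired comparisons, Thurstone model, minimax regret

## 1. Introduction

Rating systems for games, search results and language models describe each competitor by a single rating, from which all win probabilities are derived. Formally, a *rating model* is a set $\Gamma$ with a function $G:\Gamma\times\Gamma\to(0,1)$ such that $G(a,b)+G(b,a)=1$. A team rated $a$ beats a team rated $b$ with probability $G(a,b)$.

The classical examples are the *linear* models (David, 1988), where $\Gamma=\mathbb R$ and $G(a,b)=F(a-b)$ for a *link* $F$. The logistic link gives the Bradley-Terry model, and the Gaussian link gives the model of Thurstone (1927).

| Model | Minimax regret | Range |
|---|---|---|
| **Every transitive, unbounded model** | $\Omega(n^2\ln^2T)$ | $n\ge4$, $T\ge n^{600}$ |
| A link chosen from $n$ and $T$ | $O(n^2\ln^2T)$ | $n\ge3$, $T\ge4$ |
| Every link independent of $T$ | $\Omega(n^2\ln n\ln^2T)$ | $n\ge4$, infinitely many $T$ |
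| A link chosen from $n$ | $O(n^2\ln n\ln^2T)$ | $n\ge3$, $T\ge4$ |
| Thurstone | $\Theta(n^3\ln^2T)$ | $n\ge3$, $T\ge n^C$ |
| Laplace performance noise | $\Theta(n^3\ln^3T)$ | $n\ge3$, $T\ge n^C$ |
| Bradley-Terry | $T^{\Omega(1)}$ | $n\ge3$, $T\to\infty$ |
| Every link that is not log-concave | $\Omega(\sqrt T)$ | $n\ge3$, $T\to\infty$ |

Table 1: Bounds proved in this paper. Here $C$ is a constant. The implied constant in the last row depends on the link.

We use the protocol of Matsumoto et al. (2015), with a general rating model. Write $\ell(a,b)=-\ln G(a,b)$. Trial $t=1,\dots,T$ has three steps.

1. The player publishes ratings $\boldsymbol\gamma_t\in\Gamma^n$.
2. A result $(i_t,j_t)$ is revealed, with winner $i_t$ and loser $j_t$.
3. The player pays $f_t(\boldsymbol\gamma_t)=\ell(\gamma_{t,i_t},\gamma_{t,j_t})$.

The player is *proper*: its forecasts must come from the model. The regret is $\sum_tf_t(\boldsymbol\gamma_t)-\inf_{\boldsymbol\gamma}\sum_tf_t(\boldsymbol\gamma)$. Let $V=V(n,T)$ be the minimax expected regret, where the player may randomize and the sequence is fixed in advance. Our algorithms are deterministic, so their bounds also hold against adaptive adversaries.

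For the Bradley-Terry model, Matsumoto et al. observed that the radius $K$, the odds between the best and the worst team, can grow like $T^{n-1}$. This makes the usual logarithmic regret bounds useless. They proposed regularization by virtual matches, and they asked for lower bounds and for a method with $O(\ln T)$ regret. One might hope that the trouble lies with the logistic function, and that another rating model has the regret $O(n\ln T)$ suggested by its number of parameters.

Our main result (Theorem 2) is that the trouble lies with transitivity itself. In every transitive, unbounded model with $n\ge4$ teams, $V=\Omega(n^2\ln^2T)$ for long horizons. By comparison, a player who may publish an arbitrary table of win probabilities has regret $O(n^2\ln T)$ against the best table.

The proof has two parts. First, a model with small regret must have radius $K\ge T^{\Omega(n)}$. Second, the radius costs $\Omega(n\ln K\ln T)$ in regret, because teams that beat the best team and lose to the worst one are hard to rate.

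The bound is attained by a link with slightly lighter than exponential tails (Corollary 1). We also find the minimax regret of every regular link (Theorem 4) and the price of fixing the link before the horizon (Theorem 5). Table 1 collects the results.

## 2. Preliminaries

### 2.1. Rating Models and Links

The general lower bound uses two assumptions. The first is a standard form of strong stochastic transitivity (see Tversky and Russo, 1969).

**Assumption 1 (transitive)** *If $G(a,b)\ge1/2$, then $G(a,c)\ge G(b,c)$ for every $c\in\Gamma$.*

**Assumption 2 (unbounded)** *For all $k\ge1$ and $\eta>0$ there are $a_0,\dots,a_k\in\Gamma$ with $G(a_i,a_{i-1})\ge1-\eta$ for $i=1,\dots,k$.*

A *link* is an increasing bijection $F:\mathbb R\to(0,1)$ with $F(z)+F(-z)=1$. Every linear model satisfies both assumptions. For a link we put
$$\psi(z)=-\ln F(-z),\qquad z(x)=\psi^{-1}(\ln x).$$
Thus $\ell(a,b)=\psi(b-a)$, and $z(x)$ is the rating gap at which an upset has probability $1/x$. The link is log-concave exactly when $\psi$ is convex. In that case $\psi'$ denotes the right derivative.

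A regret guarantee for horizon $T$ also holds at every earlier time. Indeed, given a prefix and a comparator $\boldsymbol\gamma$, extend the prefix by games between teams 1 and 2 drawn according to $\boldsymbol\gamma$. By Gibbs' inequality, the player gains nothing on $\boldsymbol\gamma$ in expectation during the extension.

Throughout, $\theta=T^{1/20}$. We call $T$ *long* if $\theta\ge\max\{n^3,e^{30}\}$. For $n\ge3$, every $T\ge n^{600}$ is long. We have not tried to optimize constants.

### 2.2. Leagues and Two Tools for Lower Bounds

A *league* of length $k$ has *chain teams* $0,\dots,k$, with ratings $\boldsymbol a=(a_0,\dots,a_k)$, and $r\ge1$ *free teams*, with ratings $m_1,\dots,m_r$. Here $k+1+r\le n$, and the remaining teams never play.

Results among chain teams carry fixed nonnegative weights. For $\boldsymbol p\in(0,1)^r$, the result "free team $j$ beats team $k$" has weight $p_j$, and "team 0 beats free team $j$" has weight $1-p_j$. The losses of these two results are
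$$x_j=\ell(m_j,a_k),\qquad y_j=\ell(a_0,m_j).$$

The total weight $W$ does not depend on $\boldsymbol p$. Dividing the weights by $W$ gives a distribution $P_{\boldsymbol p}$ on results. Let $h(\boldsymbol p)$ be the infimum of the weighted loss over all rating vectors. It is a finite concave function. A rating vector is *$\varepsilon$-optimal* if its weighted loss is at most $h(\boldsymbol p)+\varepsilon$.

The first tool shows that a tie between two different optima is expensive.

**Lemma 1** *Fix a league, a vector $\boldsymbol p$, and numbers $d>0$ and $\pi\ge2/T$. Suppose that both results of free team 1 have probabilities in $[\pi,1/2]$. Suppose also that, for every $\varepsilon>0$, there are two $\varepsilon$-optimal vectors that differ by at least $d$ in $x_1$ or in $y_1$. Then $V\ge\frac d4\sqrt{\pi T}$.*

The second tool converts curvature of $h$ into regret. When all coordinates except $p_j$ are fixed, $h$ is a concave function of one variable. Its *curvature measure* is the nonnegative measure $\mu=-h''$.

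**Lemma 2** *Let $J\subseteq[0,1]$ be an interval, and let $J_\rho$ be the set of its points at distance at least $\rho>0$ from both ends. Suppose that*
$$\int_{J_\rho}s(1-s)\,\mu(ds)\ge\Delta$$
*for every $j$ and all values of the other coordinates in the interior of $J$. Then*
$$V\ge\frac{r\Delta}{64|J|}\ln\Big(1+\frac{\rho^2T}{W}\Big).$$

Both lemmas are proved in the Appendix.

### 2.3. Relationship with Earlier Regret Bounds

For two teams, the Bradley-Terry model has logarithmic regret (see McMahan and Streeter, 2012). For general $n$, Matsumoto et al. (2015) state the bound $O(n^{5/2}T^{1/3}\ln T)$. We do not use it. We could not verify the step in their Lemma 3 that treats the gradients of $(i,j)$ and $(j,i)$ as having equal length. From their paper we take the chain closed by a single upset, the cut argument for the radius, and the virtual matches.

Tang et al. (2025) analyze Elo as online gradient descent, which gives $\sqrt T$ rates. Shah et al. (2016) give minimax estimation bounds for the Thurstone and Bradley-Terry models when the model is correct and the ratings are bounded.

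Hazan et al. (2014) prove polynomial lower bounds for proper logistic regression with general feature vectors. Our free teams adapt their device of two opposed rare examples held in place by a frequent one. Foster et al. (2018) avoid those bounds by predicting outside the model, which our protocol does not allow.

Expressing regret through Jensen gaps of the Bayes risk follows Abernethy et al. (2009). Grünwald and Kotłowski (2010) show that misspecification inflates the coefficient of $\ln T$ for in-model predictors.

Frongillo et al. (2026) characterize the minimax regret of any proper loss on $m$ outcomes by a Jensen gap, up to a factor $m\ln T$. They also construct a binary loss with regret $\Theta(\ln^2T)$. Here $m=n(n-1)$, so their factor is of order $n^2\ln T$, and they do not evaluate the gap for rating models. We know of no earlier lower bound that covers all rating models, and of no earlier minimax rate for Thurstone's model in this game.

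## 3. Bounds on the Radius

In this section, Assumptions 1 and 2 hold, $T$ is long, and $V\le\theta$. For a chain $\boldsymbol a=(a_0,\dots,a_k)$, let
$$c(\boldsymbol a)=\sum_{i=1}^k\ell(a_i,a_{i-1}),\qquad u(\boldsymbol a)=\ell(a_0,a_k),\qquad U_k(\lambda)=\inf_{\boldsymbol a}\,[\lambda c(\boldsymbol a)+u(\boldsymbol a)].$$
We call a result $(i,i-1)$ a *step win* and the result $(0,k)$ the *upset*. Then $U_k(\lambda)$ is the best loss on $\lambda$ copies of each step win and one upset. We define the *radius* $K_k$ by
$$\ln K_k=\inf\{u(\boldsymbol a):c(\boldsymbol a)\le\theta^{-2}\}.$$

We need two facts about a free team with rating $m$ and losses $(x,y)$. First, it can copy an end of the chain:
$$m=a_0\ \text{ gives }\ (x,y)=(u,\ln2),\qquad m=a_k\ \text{ gives }\ (x,y)=(\ln2,u).\tag{1}$$
Second, suppose that the chain has length $2k$, with halves $\boldsymbol a'=(a_0,\dots,a_k)$ and $\boldsymbol a''=(a_k,\dots,a_{2k})$. Then, for every $m$,
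$$y\ge u(\boldsymbol a')\quad\text{or}\quad x\ge u(\boldsymbol a'').\tag{2}$$
By Assumption 1, the first inequality holds when $G(m,a_k)\ge1/2$, and the second when $G(a_k,m)\ge1/2$.

### 3.1. Upper Bound of the Radius

A good player must be ready for the upset at every trial. Its own predictions therefore supply a decisive chain whose upset is not too costly.

**Lemma 3** *For every $1\le k<n$ there is a chain $\bar{\boldsymbol a}$ of length $k$ with $c(\bar{\boldsymbol a})\le\theta^{-17}$ and $u(\bar{\boldsymbol a})\le\theta^2$.*

**Proof** Let $\phi(N)=U_k(N/k)$. This function is nondecreasing, and equal ratings give $\phi(1)\le2$.

Fix $N\le T$ and $V'>V$, and take a player with regret at most $V'$. Feed it independent uniform step wins, and let $\boldsymbol a^t$ be its chain at trial $t$. By Assumption 2, the infimum of the comparator's loss is zero. Hence
$$\sum_{t\le N}\mathbb E\,c(\boldsymbol a^t)/k\le V'.$$
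Now replace trial $t\le N$ by the upset and stop there. The expected optimal loss of this sequence is at most $\phi(N)$, so $\mathbb E\,u(\boldsymbol a^t)\le\phi(N)+V'$. Averaging over $t$ gives
$$\phi(2N)\le\frac1N\sum_{t\le N}\mathbb E\Big[\frac{2N}{k}c(\boldsymbol a^t)+u(\boldsymbol a^t)\Big]\le\phi(N)+3V'.$$
Iterating and letting $V'\to V$, we get $\phi(T)\le2+3\theta\log_2(2T)<\theta^2$. So some chain has $(T/k)c+u\le\theta^2$. The claim follows because $k\le\theta$. ■

### 3.2. Lower Bound of the Radius

Transitivity alone allows an upset across a long chain to be about as likely as an upset across one step. The next lemma shows that such a model would contain a tie.

**Lemma 4** *If $2k+2\le n$ and $1\le\lambda\le\theta^2$, then $U_{2k}(2\lambda)\ge2U_k(\lambda)-10$.*

**Proof** Let $Q=U_k(\lambda)$, and suppose that $Q>5+U_{2k}(2\lambda)/2$. Consider the league of length $2k$ with one free team and weight $\lambda$ on each step win. Its weighted loss is $\lambda c+px+(1-p)y$. By (2), every rating vector satisfies
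$$\lambda c+\max\{x,y\}\ge Q.\tag{3}$$
By (1), the free team can put the loss $u$ on the lighter of its two results. So for every $p$,
$$h(p)\le U_{2k}(2\lambda)/2+\ln2<Q-4.$$
With (3), this shows that every 1-optimal vector has $|x-y|>3$.

Let $h_+(p)$ and $h_-(p)$ be the infima of the weighted loss over the vectors with $x-y>3$ and with $x-y<-3$, respectively. Then $h=\min\{h_+,h_-\}$.

At $p=\theta^{-2}$, the chain of Lemma 3 with $m=\bar a_0$ gives $h(p)\le\theta^{-15}+1+\ln2\le2$. By (3), a vector with $y\ge x$ has weighted loss at least $(1-p)Q>3$. Therefore $h_+=h$ at $p=\theta^{-2}$. In the same way, $h_-=h$ at $p=1-\theta^{-2}$.

The functions $h_\pm$ are finite and concave on $(0,1)$, hence continuous. So $h_+(p)=h_-(p)=h(p)$ for some $p\in[\theta^{-2},1-\theta^{-2}]$. At this $p$, both classes contain $\varepsilon$-optimal vectors for every $\varepsilon>0$. Vectors from different classes differ by at least 3 in $x$ or in $y$.

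Since $3\le W=2k\lambda+1\le\theta^3$, Lemma 1 applies with $\pi=\theta^{-5}$. It gives $V\ge\frac34\theta^{15/2}>\theta$, a contradiction. ■

**Theorem 1** *Suppose that the model is transitive and unbounded, $T$ is long, and $V\le\theta$. Then $\ln K_k\ge k(\ln\theta-9)$ for every power of two $k\le n-2$.*

**Proof** Since $-\ln(1-q)\ge q$, we have $U_1(\lambda)\ge\inf_{q>0}(\lambda q-\ln q)=1+\ln\lambda$. Lemma 4 says that $U_{2k}(2\lambda)-10\ge2(U_k(\lambda)-10)$. Iterating it gives
$$U_k(\theta^2)-10\ge k\big(U_1(\theta^2/k)-10\big)\ge k(\ln\theta-9).$$
Finally, $\ln K_k\ge U_k(\theta^2)-1$ by the definitions. ■

## 4. Regret Bounds

### 4.1. A Lower Bound for Every Transitive, Unbounded Model

**Theorem 2** *There is an absolute constant $c_0>0$ such that, for every transitive and unbounded rating model, every $n\ge4$ and every long $T$,*
$$V(n,T)\ge c_0\,n^2\ln^2T.$$

**Proof** If $V>\theta$, the claim follows from $\theta\ge n^2\theta^{1/3}$. So assume that $V\le\theta$.

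Let $k$ be the largest power of two not exceeding $n/4$, and let $r=n-2k-1$. Then $k>n/8$ and $r\ge n/4$. Consider the league of length $2k$ with $r$ free teams, weight $\theta^5$ on each step win, and weight 1 on the upset. Its total weight is $W\le\theta^6$, and its weighted loss is
$$\theta^5c(\boldsymbol a)+u(\boldsymbol a)+\sum_{j=1}^r\big(p_jx_j+(1-p_j)y_j\big).\tag{4}$$
By Lemma 3 and (1), $h(\boldsymbol p)\le\theta^{-12}+(r+1)\theta^2\le\theta^3-1$. Hence every 1-optimal vector satisfies
$$c(\boldsymbol a)\le\theta^{-2},\qquad u(\boldsymbol a)\le\theta^3.\tag{5}$$

Fix $j$ and the other coordinates, and regard $h$ as a function of $p_j$. Take a 1-optimal vector at $p_j=1/2$, and let $E$ be the value of (4) without the term of team $j$. By (2) and (5), $x_j+y_j\ge\ln K_k$. Therefore
$$h(1/2)\ge E+\tfrac12\ln K_k-1.$$
Let $\rho=\theta^{-3}$. Changing only the rating of team $j$, as in (1), and using (5) gives
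$$h(\rho)\le E+2,\qquad h(1-\rho)\le E+2.$$
On the other hand,
$$h(\tfrac12)-\frac{h(\rho)+h(1-\rho)}2=\int_{[\rho,1-\rho]}\frac{\min\{s,1-s\}-\rho}{2}\,\mu(ds)\le\int_{[\rho,1-\rho]}s(1-s)\,\mu(ds).$$

So Lemma 2 applies with $J=[0,1]$ and $\Delta=\frac12\ln K_k-3$. Theorem 1 and $\ln\theta\ge30$ give $\Delta\ge\frac k4\ln\theta$. Since $\rho^2T/W\ge\theta$, we conclude that
$$V\ge\frac{rk}{256}\ln^2\theta=\Omega(n^2\ln^2T).\qquad■$$

### 4.2. Upper Bounds and Virtual Matches

We turn to linear models and use two existing algorithms.

The first is exponentially weighted online optimization (EWOO). Suppose that each $e^{-\eta f_t}$ is concave on a convex body in $\mathbb R^n$. Then EWOO has regret at most $\eta^{-1}n(1+\ln(T+1))$ against that body (Hazan et al., 2007, Theorem 7).

The second is the Follow the Regularized Leader (FTRL) algorithm of Matsumoto et al. (2015), with one virtual win for each ordered pair. Let $N_t(i,j)$ be one plus the number of wins of $i$ over $j$ in the first $t$ trials. FTRL plays
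$$\boldsymbol\gamma_{t+1}\in\arg\min_{\boldsymbol\gamma\in\mathbb R^n}\Phi_t(\boldsymbol\gamma),\qquad\Phi_t(\boldsymbol\gamma)=\sum_{i\ne j}N_t(i,j)\,\psi(\gamma_j-\gamma_i).$$
It needs neither the horizon nor a bound on the ratings.

**Theorem 3** *Let $n\ge3$, $T\ge4$ and $B=(n-1)z(T)$. Suppose that $e^{-\psi/\bar\kappa}$ is concave on $[-B,B]$ for some $\bar\kappa>0$.*

*(i) EWOO on $[0,B]^n$ has regret at most $\bar\kappa n(1+\ln(T+1))+2$ against all of $\mathbb R^n$.*

*(ii) If $\psi$ is convex and differentiable, FTRL has regret at most $n^2\big(\bar\kappa\ln(T+1)+\psi(B)\big)+2$.*

**Proof** Sort the ratings of any comparator, and shorten every consecutive gap larger than $z(T)$ to $z(T)$. The loss of a game can increase only if its winner still leads by at least $z(T)$. The new loss is then at most $-\ln(1-1/T)\le2/T$. So restricting comparators to $[0,B]^n$ costs at most 2 in total. This proves (i).

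For (ii), we first bound the iterates. Let $g>0$ be a gap between consecutive ratings of a minimizer of $\Phi_t$, where $t\le T$. The gap separates $m\ge2$ pairs of teams. The derivative of $\Phi_t$ with respect to a shift of the upper group is zero, so convexity gives
$$m\,\psi'(g)\le(m+T)\,\psi'(-g).$$
Differentiating $e^{-\psi(g)}+e^{-\psi(-g)}=1$ gives $\psi'(g)/\psi'(-g)=F(g)/F(-g)$. Hence $1/F(-g)\le2+T/2\le T$, which means that $g\le z(T)$. Thus all rating differences lie in $[-B,B]$.

Next, let $(i,j)$ be the result of trial $t$, and let $N=N_{t-1}(i,j)$. Let $v$ and $v'$ be the values of $\gamma_j-\gamma_i$ at $\boldsymbol\gamma_t$ and $\boldsymbol\gamma_{t+1}$. The two optimality conditions, and convexity of each term of $\Phi_{t-1}$, give
$$\psi'(v')(v-v')=\big\langle\nabla\Phi_{t-1}(\boldsymbol\gamma_t)-\nabla\Phi_{t-1}(\boldsymbol\gamma_{t+1}),\,\boldsymbol\gamma_t-\boldsymbol\gamma_{t+1}\big\rangle\ge N\big(\psi'(v)-\psi'(v')\big)(v-v').$$
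If $v>v'$, it follows that $\psi'(v)/\psi'(v')\le1+1/N$. By hypothesis, $\psi'e^{-\psi/\bar\kappa}$ is nondecreasing on $[-B,B]$. Therefore
$$f_t(\boldsymbol\gamma_t)-f_t(\boldsymbol\gamma_{t+1})=\psi(v)-\psi(v')\le\bar\kappa\ln\frac{N+1}{N}.$$
This bound is trivial if $v\le v'$. For each ordered pair, these terms sum to at most $\bar\kappa\ln(T+1)$.

The regret of FTRL against $\boldsymbol\gamma$ is at most $\Phi_0(\boldsymbol\gamma)-\Phi_0(\boldsymbol\gamma_1)+\sum_t(f_t(\boldsymbol\gamma_t)-f_t(\boldsymbol\gamma_{t+1}))$ (Shalev-Shwartz, 2011, Lemma 2.3). Since $\Phi_0\ge0$ everywhere and $\Phi_0\le n^2\psi(B)$ on $[0,B]^n$, part (ii) follows. ■

**Corollary 1** *Let $n\ge3$ and $T\ge4$, and define a link by $F(-z)=\frac12e^{-g(z)}$ for $z\ge0$.*

*(i) If $g(z)=z+z^2/(2n\ln T)$, then $V=O(n^2\ln^2T)$.*

*(ii) If $g(z)=(1+z)^{1+1/\ln n}-1$, then $V=O(n^2\ln n\ln^2T)$.*

*In particular, for $n\ge4$ and long $T$, the infimum of $V(n,T)$ over all transitive, unbounded models is $\Theta(n^2\ln^2T)$.*

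**Proof** In both cases $\psi$ is continuously differentiable and $g'^2\ge g''>0$. This inequality makes $e^{-\psi}$ concave on $(-\infty,0]$. So Theorem 3 applies with $\bar\kappa=\max_{[0,B]}g'^2/g''\ge1$.

In case (i), $B\le n\ln T$, so $\bar\kappa\le4n\ln T$. In case (ii), put $\varepsilon=1/\ln n$. Then
$$\bar\kappa=\frac{1+\varepsilon}{\varepsilon}(1+B)^{1+\varepsilon}\le\frac2\varepsilon\,n^{1+\varepsilon}(1+z(T))^{1+\varepsilon}\le2e\,n\ln n\,(1+\ln T).\qquad■$$

### 4.3. The Minimax Regret of a Given Link

For a particular link, the lower bound can be sharpened by placing the free teams where $\psi$ is nearly linear.

**Lemma 5** *Let $F$ be log-concave, let $T$ be long, and let $k,r\ge1$ satisfy $k+1+r\le n$. Let $0<\alpha<\beta\le kz(\theta)/2$ and $1/\theta\le w\le1/8$. Suppose that $\psi'\le(1+4w)\psi'(\alpha)$ on $[\alpha,\beta)$, and that $D:=(\beta-\alpha)\psi'(\alpha)\ge1/\theta$. Then*
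$$V\ge\min\Big\{\theta,\ \frac{rD}{1280\,w}\ln\theta\Big\}.$$

We defer the proof to the Appendix.

Call a link *regular* if $\psi$ is twice continuously differentiable, $\psi''>0$, and the function $\kappa=\psi'^2/\psi''$ satisfies the following doubling condition for some constant $A$:
$$\kappa(y)\le A\,\kappa(z)\qquad\text{whenever }z\ge1\text{ and }y\le2z.\tag{6}$$

**Theorem 4** *For every regular link there is a constant $C$ such that, for all $n\ge3$ and $T\ge n^C$,*
$$V(n,T)=\Theta\big(n\,\kappa(n\,z(T))\,\ln T\big).$$
*In this range, FTRL has regret $O(nV(n,T))$. All constants depend only on the link.*

**Proof** We have $(1/\psi')'=-1/\kappa$. Integrating over $[z,2z]$ and using (6) gives
$$z\,\psi'(z)\le A\,\kappa(z)\qquad(z\ge1).\tag{7}$$
Hence $\psi(z)=O(\kappa(z))$ for $z\ge1$. Both upper bounds now follow from Theorem 3 with $\bar\kappa=A\kappa(nz(T))$.

For the lower bound, let $k=\lfloor(n-1)/2\rfloor\ge n/4$ and $r=n-1-k\ge n/3$. Put
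$$\alpha=\frac{k\,z(\theta)}4,\qquad\beta=\alpha+\frac1{\psi'(\alpha)},\qquad w=\frac{A}{2\kappa(\alpha)},$$
so that $D=1$. If $C$ is large enough, then $T$ is long and $\alpha$ is large. In particular $\alpha\ge1$ and $\beta\le2\alpha$, and (7) gives $w\le1/8$.

By (6), $\kappa$ grows at most polynomially. By convexity, $z(T)=O(\ln T)$. So for large $C$ we also have $w\ge1/\theta$ and $n\kappa(nz(T))\ln T\le\theta$.

For $x\in[\alpha,\beta]$, condition (6) gives
$$1-\frac{\psi'(\alpha)}{\psi'(x)}=\psi'(\alpha)\int_\alpha^x\frac{dy}{\kappa(y)}\le\frac{A}{\kappa(\alpha)}=2w.$$
Thus $\psi'(x)\le(1+4w)\psi'(\alpha)$, and Lemma 5 yields $V\ge\min\{\theta,\Omega(n\kappa(\alpha)\ln T)\}$.

Finally, convexity gives $\psi(z(T)/40)\le\ln2+\frac1{40}\ln T\le\ln\theta$. So $z(T)\le40z(\theta)$ and $nz(T)\le640\alpha$. By (6), $\kappa(nz(T))\le A^{10}\kappa(\alpha)$. ■

**Corollary 2** *There is a constant $C$ such that the following hold for $n\ge3$ and $T\ge n^C$. Thurstone's model has $V=\Theta(n^3\ln^2T)$. If $F$ is the distribution function of the difference of two independent standard Laplace variables, then $V=\Theta(n^3\ln^3T)$.*

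**Proof** Both links are twice continuously differentiable and concave on $[0,\infty)$. So $0<\kappa\le1$ on $(-\infty,0]$.

For the Gaussian link, $\psi'$ is the normal hazard rate and $\psi''=\psi'(\psi'-z)$. The difference $\psi'(z)-z$ is positive, and it is asymptotic to $1/z$ as $z\to\infty$. Hence $\kappa(z)=\Theta(1+z^2)$ for $z\ge0$, while $z(T)=\Theta(\sqrt{\ln T})$.

For the second link, $F(-z)=(2+z)e^{-z}/4$ when $z\ge0$. There $\kappa(z)=(1+z)^2$, while $z(T)=\Theta(\ln T)$.

Both links are therefore regular, and Theorem 4 applies. ■

The logistic link is not regular, since $\kappa(z)=e^z$. For it, take $k=r=1$, $\beta=z(\theta)/2$, $\alpha=\beta-1$ and $w=e^{-\alpha}/4$ in Lemma 5. Then $D\ge1/2$ and $w=\Theta(\theta^{-1/2})$, so the regret is polynomial in $T$ already for three teams.

The last theorem covers links without any regularity. It shows that the extra factor $\ln n$ in Corollary 1(ii) is necessary.

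**Theorem 5** *Let $F$ be any link that does not depend on $T$.*

*(i) If $F$ is not log-concave, then $V(n,T)=\Omega(\sqrt T)$ as $T\to\infty$ for $n\ge3$, with a constant depending on $F$.*

*(ii) For $n\ge4$, $\limsup_{T\to\infty}V(n,T)/\ln^2T\ge c_1n^2\ln n$, where $c_1>0$ is an absolute constant.*

The proof is in the Appendix.

## 5. Discussion

**Both Assumptions Are Needed** The Bradley-Terry model with ratings in $[0,1]$ is transitive, and EWOO gives it regret $O(n\ln T)$. So unboundedness cannot be dropped from Theorem 2. Transitivity cannot be dropped either. Without it, a rating can store a team's index and a row of win probabilities, and the model then contains every table. Laplace's add-one rule, run separately for each pair, has regret at most $\binom n2\ln(T+1)$ in that model.

**Thurstone vs Bradley-Terry** The two links are close for moderate rating gaps, yet their regrets are polylogarithmic and polynomial in $T$, respectively. Exponential tails are not the cause, since the Laplace noise model also has them. The cause is that the curvature of the logistic loss vanishes exponentially fast on upsets. Each regret is measured against its own model, so these results do not say which model fits given data better.

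**Limits of the Results** The lower bounds need $T$ above a large polynomial in $n$. Theorem 2 does not cover three teams. For links that are not regular, we do not give matching bounds in general.

## 6. Conclusion

With at least four teams and a long horizon, the best regret available in any transitive, unbounded rating model is $\Theta(n^2\ln^2T)$. In particular, no such model has logarithmic regret. For regular links, including Thurstone's, we found the minimax regret in both $n$ and $T$ at long horizons, and virtual matches attain it up to a factor $n$.

It remains open whether that factor can be removed. It is also open whether a fixed nonlinear rating model can avoid the factor $\ln n$ of Theorem 5.

## Appendix

### Proof of Lemma 1

Draw the results independently from $P_{\boldsymbol p}$. The player's expected loss is at least $Th(\boldsymbol p)/W$. Let $X_t$ be the difference between the losses of the two $\varepsilon$-optimal vectors at trial $t$. Since $W\ge1$, its mean $\nu$ satisfies $|\nu|\le\varepsilon$. Comparing the player with the better of the two vectors gives
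$$V\ge\tfrac12\,\mathbb E\Big|\sum_tX_t\Big|-\varepsilon T.$$

Some result, of probability $q\in[\pi,1/2]$, has loss difference $\xi$ with $|\xi|\ge d$. Let $N$ count its occurrences. Then
$$\mathbb E\Big[\sum_tX_t\,\Big|\,N\Big]=\frac{\xi(N-qT)+\nu(T-N)}{1-q}.$$
The variance $\sigma^2=Tq(1-q)$ of $N$ is at least 1, so its fourth central moment is at most $3\sigma^4+\sigma^2\le4\sigma^4$. Hölder's inequality gives $\mathbb E|N-qT|\ge\sigma/2$. By Jensen's inequality,
$$\mathbb E\Big|\sum_tX_t\Big|\ge\frac{d\sigma}{2(1-q)}-\varepsilon T\ge\frac d2\sqrt{\pi T}-\varepsilon T.$$
Now let $\varepsilon\to0$. ■

### Proof of Lemma 2

Draw $\boldsymbol p$ uniformly from $J^r$, and then draw the results independently from $P_{\boldsymbol p}$. Let $\bar{\boldsymbol p}_t$ be the posterior mean before trial $t$. The expected loss of a rating vector is affine in $\boldsymbol p$, so the player's expected loss at trial $t$ is at least $\mathbb Eh(\bar{\boldsymbol p}_t)/W$. The expected optimal loss is at most $T\,\mathbb Eh(\boldsymbol p)/W$. Hence
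$$V\ge\frac1W\sum_{t=1}^T\mathbb E\big[h(\bar{\boldsymbol p}_t)-h(\boldsymbol p)\big].\tag{8}$$

Fix $t$, and condition on which free team, if any, played in each earlier trial. This schedule is independent of $\boldsymbol p$. Given the schedule, the pairs $(p_j,\bar p_{t,j})$ are independent across $j$.

Replace $\bar p_{t,j}$ by $p_j$ one coordinate at a time, and in step $j$ condition on the other coordinates. Write $q=p_j$ and $\bar q=\bar p_{t,j}$. Then $\bar q$ is the posterior mean of $q$ after $N$ Bernoulli observations, where $N$ counts the earlier games of team $j$.

Apply Taylor's formula at $\bar q$, using the right derivative. The linear term has mean zero, so
$$\mathbb E[h(\bar q)-h(q)]=\int\mathbb E\big[|q-s|\,\mathbf 1\{\bar q<s\le q\ \text{ or }\ q<s\le\bar q\}\big]\,\mu(ds).$$
The indicator is the event that the test "$\bar q\ge s$" wrongly decides whether $q\ge s$. We bound the integrand by Le Cam's two-point method. For $s\in J_\rho$, put
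$$y_0=\frac14\sqrt{\frac{s(1-s)}{N+\rho^{-2}}}\le\frac\rho8.$$
For $0\le y\le y_0$, both $s+y$ and $s-y$ lie in $J$, and the Bernoulli divergence satisfies
$$N\,\mathrm{kl}(s+y\,\|\,s-y)\le\frac{4Ny^2}{(s-y)(1-s+y)}\le\frac{8Ny^2}{s(1-s)}\le\frac12.$$
By Pinsker's inequality, the error probabilities of the test at $q=s+y$ and $q=s-y$ sum to at least $1/2$. The integrand is therefore at least
$$\frac1{|J|}\int_0^{y_0}\frac y2\,dy=\frac{s(1-s)}{64|J|(N+\rho^{-2})}.$$

So step $j$ contributes at least $\Delta/(64|J|(N+\rho^{-2}))$. Since $\mathbb EN=(t-1)/W$, Jensen's inequality and (8) give
$$V\ge\frac{r\Delta}{64|J|}\sum_{t=0}^{T-1}\frac1{t+W\rho^{-2}}\ge\frac{r\Delta}{64|J|}\ln\Big(1+\frac{\rho^2T}{W}\Big).\qquad■$$

### Proof of Lemma 5

Assume that $V\le\theta$. Rescaling the ratings changes neither the hypotheses nor the conclusion, so we may take $\psi'(0)=1$. Then $\psi'\ge1$ on $[0,\infty)$, and $z(\theta)\ge\psi(0)-\psi(-z(\theta))\ge1/2$.

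Every step of the chain in Lemma 3 has a gap of at least $z(\theta)$. Hence $\psi(kz(\theta))\le\theta^2$. By convexity, $\psi'(\alpha)\le\theta^2/(kz(\theta)/2)\le4\theta^2$, and so $\beta-\alpha\ge1/(4\theta^3)$. Put $\eta=\theta^{-4}$ and $g=(\alpha+\beta)/k$. Then
$$k\eta\le(\beta-\alpha)/2,\qquad\eta\le g\le z(\theta).$$

Consider the league of length $k$ with $r$ free teams in which $(i,i-1)$ has weight $\Lambda F(g)$ and $(i-1,i)$ has weight $\Lambda F(-g)$. Write $g_i=a_i-a_{i-1}$. Up to an additive constant, the weighted loss is
$$\Lambda\sum_{i=1}^k\mathrm{kl}\big(F(-g)\,\|\,F(-g_i)\big)+\sum_{j=1}^r\big(p_j\psi(a_k-m_j)+(1-p_j)\psi(m_j-a_0)\big).\tag{9}$$
After fixing $a_0=0$, this function is continuous and coercive, so it has a minimizer. Take $\Lambda=\theta^{14}$, so that $W\le\theta^{15}$.

We first locate the chain. Gaps equal to $g$, with the free teams at the midpoint, give (9) the value $r\psi((\alpha+\beta)/2)\le\theta^3$. If $|g_i-g|\ge\eta$, then $|\psi(g_i)-\psi(g)|\ge\eta$, and so $|F(-g_i)-F(-g)|\ge\eta/(2\theta)$. By Pinsker's inequality, (9) is then at least $\theta^4/2>\theta^3$. Thus every minimizer satisfies
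$$|a_k-a_0-(\alpha+\beta)|\le(\beta-\alpha)/2.\tag{10}$$

Now take a minimizer with $p_j=\frac12-w$, and put $v_1=a_k-m_j$ and $v_0=m_j-a_0$. If $v_1<\beta$ and $v_0>\alpha$, then lowering $m_j$ changes (9) at a rate of at most
$$\big[(\tfrac12-w)(1+4w)-(\tfrac12+w)\big]\psi'(\alpha)=-4w^2\psi'(\alpha)<0.$$
This contradicts minimality, so $v_1\ge\beta$ or $v_0\le\alpha$. In either case, (10) shows that $[v_0,v_1]$ contains one half of $[\alpha,\beta]$. Hence $x_j-y_j=\psi(v_1)-\psi(v_0)\ge D/2$.

The number $x_j-y_j$ is a supergradient of $h$ in the coordinate $p_j$. By symmetry, $h$ has a supergradient of at most $-D/2$ at $p_j=\frac12+w$. Therefore $\mu([\frac12-w,\frac12+w])\ge D$. On this interval, $s(1-s)\ge1/5$.

Apply Lemma 2 with $J=[\frac12-2w,\frac12+2w]$, $\rho=w$ and $\Delta=D/5$. Since $\rho^2T/W\ge\theta$, the claim follows. ■

### Proof of Theorem 5

(i) The function $\psi$ is continuous and not convex, so it is not midpoint convex. Choose $g$ and $v$ with
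$$\psi(g/2+v)+\psi(g/2-v)<2\psi(g/2).$$
Consider the league (9) with this $g$, with $k=r=1$, and with $p_1=1/2$. At a minimizer, the divergence in (9) is at most $\psi(g/2)/\Lambda$. Hence $g_1\to g$ as $\Lambda\to\infty$. Fix $\Lambda$ so large that the strict inequality above also holds with $g_1$ in place of $g$.

The minimizer then cannot place the free team at the midpoint of $a_0$ and $a_1$. Reflecting its rating about the midpoint gives a second minimizer, in which the unequal losses $x_1$ and $y_1$ are exchanged. Lemma 1 gives $V=\Omega(\sqrt T)$.

(ii) By part (i) and Theorem 2, we may assume that $F$ is log-concave and $n\ge12$. Let $k=\lfloor n/2\rfloor$, $r=n-1-k$ and $\tau=\ln(k/2)\ge1$. Take a large $x_0$, and put $\sigma=\psi'(x_0)$.

Partition $[x_0,kx_0/2)$ into the intervals $I_0,I_1,\dots$, where $(3/2)^j\sigma\le\psi'<(3/2)^{j+1}\sigma$ on $I_j$. Let $\tau_j$ be the length of $I_j$ on the logarithmic scale. Since $\sum_j\tau_j=\tau$, some $j$ has $\tau_j\ge\frac\tau3(2/3)^j$.

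Cut this $I_j$ into $m=\lceil\tau_j\rceil\le2\tau$ pieces of equal logarithmic length. On one piece $[\alpha,\beta)$, the slope $\psi'$ grows by a factor of at most $(3/2)^{1/m}\le1+\frac1{2m}$. Put $w=1/(8m)$. Since $\beta-\alpha=\beta(1-e^{-\tau_j/m})\ge\beta\tau_j/(2m)$, we have
$$D=(\beta-\alpha)\psi'(\alpha)\ge\frac{\beta\sigma\tau}{6m},\qquad\frac Dw\ge\beta\sigma\tau.$$

Choose $T=\lceil\exp(20(1+2\beta\sigma/k))\rceil$. Since $2\beta/k\le x_0$, we have
$$\psi(2\beta/k)\le\ln2+2\beta\sigma/k\le\ln\theta.$$
Thus $\beta\le kz(\theta)/2$.

As $x_0\to\infty$, both $\beta\sigma$ and $T$ tend to infinity. The remaining hypotheses of Lemma 5 then hold, and $\ln\theta\le3\beta\sigma/k$. So $D/w\ge\frac13k\tau\ln\theta$, and Lemma 5 gives
$$V\ge\min\Big\{\theta,\ \frac{rk\tau}{3840}\ln^2\theta\Big\}$$
for arbitrarily large $T$. Since $rk\tau=\Omega(n^2\ln n)$, the claim follows. ■
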